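# Stable Inversion of Joint Time-Frequency Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint time-frequency scattering transform achieves time-shift invariance by averaging the modulus of a two-dimensional wavelet transform of the scalogram. It detects frequency-dependent time shifts, which time scattering ignores, but what it loses in turn has not been characterized. We show that two layers lose almost nothing, even when the average covers the entire recording. For Morlet wavelets, $2NK$ generic coefficients determine every $N\times K$ scalogram of modulation rank at least two, up to a time shift and one modulation phase. Our main result is quantitative. After a small random perturbation of an arbitrary scalogram, a fixed network of polynomial size satisfies a lower Lipschitz bound with polynomial constant and can be inverted in polynomial time. For Cauchy wavelets in time, any fixed interval of modulation rates gives this bound, whatever the length of the recording. Completeness also holds in continuous time. In contrast, a bounded number of moment statistics per channel is ill-conditioned at every input, by a factor nearly exponential in $N$.

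## I. Introduction

A representation for classification should discard the variability that is irrelevant to the task, and nothing else. For time series, the first variability to discard is position in time. Scattering transforms do so by cascading wavelet convolutions and moduli and then averaging [2], [3]. Their invariance and deformation stability have been studied extensively. Much less is known about what else the average destroys.

Andén, Lostanlen, and Mallat [1] identified one such loss. Time scattering treats each channel of the scalogram separately, so it cannot tell whether the channels are aligned. Building on the cortical transform [4], they introduced joint time-frequency scattering, whose second layer also filters along log-frequency. They proved that it encodes the rate of an exponential chirp and examined its wider descriptive power through synthesis experiments. This leaves the main question open. Does the joint transform capture the whole time-frequency geometry of a signal, and does it do so at a reasonable numerical precision?

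A negative answer seems natural. Lostanlen and Han [5], for example, describe the network as not exactly invertible on account of its finite depth. The closest positive results concern different settings. Mallat and Waldspurger [6] recover an analytic signal from its Cauchy scalogram, before any averaging. Perlmutter et al. [7] recover collision-free spike trains, up to shift, sign, and reflection, from $L^p$ norms of Gabor-type responses. Bi-Lipschitz shift invariants can be built by max filtering [8], which maximizes correlations with full-length templates. Sums of analytic features separate multisets [9], but sum pooling is not lower Lipschitz [9], [10]. To our knowledge, no polynomial stability bound is known for inverting a fully averaged scattering transform.

This work shows that neither finite depth nor averaging prevents stable inversion. Section II defines the transform and lists its unavoidable invariances. Section III-A shows that there are no others, except for scalograms of modulation rank one.

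Exact uniqueness may depend on exponentially small differences between coefficients. Section III-B therefore gives our main theorem, which provides a polynomial Lipschitz bound and a polynomial-time inversion. It is a smoothed analysis in the sense of Spielman and Teng [11]: the input is arbitrary apart from a small random perturbation. Section III-C proves completeness in continuous time.

Section IV shows why the modulus matters. When it is replaced by moments, in the spirit of McDermott and Simoncelli [12], polynomial stability fails at every input.

## II. Time-Averaged Joint Scattering

Section II-A defines the second layer of the network of [1], with global averaging and without subsampling. Section II-B introduces the distance in which recovery is measured.

### A. Second-Layer Filter Bank

Let $X[n,k]$ be a real array, where $n\in\mathbb Z/N\mathbb Z$ is time and channel $k=1,\dots,K$ has log-frequency $k/Q$. We take $N=2J+1\ge5$ and $K\ge2$. The array is typically the scalogram of a waveform, but our results hold for any first layer. With $z_n=e^{2\pi in/N}$, its *modulation matrix* is

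$$M_{j,k}=\frac1N\sum_n X[n,k]\,z_n^{-j},\qquad 1\le j\le J .$$

The array is determined by $M$ and by its channel means, which are the first-order scattering coefficients. We therefore study the recovery of $M$.

Convolution in time with an analytic wavelet $\psi^{(t)}$ at scale $a=2^{-\mu}$ gives

$$Y_k(n,a)=\sum_{j=1}^J M_{j,k}A_j(a)z_n^j,\qquad A_j(a)=\widehat\psi^{(t)}(aj/N).$$

The wavelet $\psi^{(f)}$ at log-frequency $\lambda$, log-quefrency $\ell$, and spin $s=\pm1$ has taps

$$w_k=h\,\psi^{(f)}\big(sh(m-k)\big),\qquad h=2^\ell/Q,\quad m=Q\lambda .$$

For $\theta=(\lambda,\mu,\ell,s)$, the second-order joint scattering coefficient is

$$SX(\theta)=\frac1N\sum_n|w\cdot Y(n,a)|, \tag{1}$$

where $w\cdot Y=\sum_kw_kY_k$. As in the continuous definition in [1], the parameters $\lambda,\mu,\ell$ are real.

The *Morlet wavelet* is $e^{-\gamma u^2}(e^{2\pi iu}-\kappa)$ with $\kappa=e^{-\pi^2/\gamma}$. In time we use its analytic part, for which $\widehat\psi^{(t)}(\omega)=e^{-\beta\omega^2}(e^{2\beta\omega}-1)$ on $\omega>0$, up to normalization. The *Cauchy wavelet* has $\widehat\psi^{(t)}(\omega)=\omega^pe^{-2\pi\omega}$ on $\omega>0$, with $p\ge1$.

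More generally, we call the wavelets *admissible* under the following conditions.

- The function $\widehat\psi^{(t)}$ is Lipschitz and vanishes exactly on $\omega\le0$. Its modulus is at least a constant times $\omega^p$ near $0^+$. As $\omega\to\infty$, we have $-\log|\widehat\psi^{(t)}(\omega)|\sim\beta\omega^r$ for some $\beta>0$ and $r\ge1$.
- The wavelet $\psi^{(f)}$ is either a Morlet wavelet or $e^{2\pi iu}$ times a Lipschitz envelope supported on $[-U,U]$. In the second case, $2U$ is a positive integer and the envelope is at least a positive constant times $(U-|u|)^p$ on its support.

Both Morlet and Cauchy wavelets are admissible in time.

### B. Unavoidable Invariances

The coefficients (1) are unchanged by a time shift. They are also unchanged when $M$ is multiplied by a unimodular constant, which rotates the phases of all modulations by the same angle. We therefore set

$$d(X,\tilde X)=\min_{n_0,\ |\alpha|=1}\Big(\sum_{j,k}\big|z_{n_0}^j\tilde M_{j,k}-\alpha M_{j,k}\big|^2\Big)^{1/2}.$$

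Throughout, a tilde marks quantities computed from $\tilde X$.

Time scattering has many more invariances. At any depth, its global averages are unchanged when each channel of $X$ is shifted by a different amount. None of the recovery results below can hold for it.

## III. Recovery of Time-Frequency Structure

Section III-A characterizes the information retained by (1). Section III-B shows that this information can be extracted stably and efficiently. Section III-C replaces the sum in (1) by an integral over the line.

### A. Completeness

**Theorem 1.** *Let both wavelets be Morlet wavelets. Fix a spin and a nonempty open set $\Omega$ of parameters $(\lambda,\mu,\ell)$. If $M$ has rank at least two and $SX=S\tilde X$ on $\Omega$, then $d(X,\tilde X)=0$.*

*For almost every choice of $2NK$ points in $\Omega$, equality at these points gives the same conclusion, simultaneously for all such $X$ and all $\tilde X$.*

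Appendix A contains the proof. It treats (1) as a sum of square roots, which can be separated algebraically. The rank condition cannot be dropped. Indeed, the matrices $u_jv_k$ and $\bar u_jv_k$ have the same coefficients, so a modulation pattern shared by all channels can be reversed in time without being detected.

### B. Stable Inversion

Theorem 1 says nothing about precision. In the next result, a single number $B$ bounds the size of the array and the inverse size of the perturbation.

**Theorem 2.** *Fix admissible wavelets and $a_0>0$. There is a constant $C$ such that, for all $N$, $K$, and $B\ge\max(N,K)$, some set $\Theta$ of at most $B^C$ parameters has the following property.*

*Let the entries of $X$ be independent, with densities bounded by $B$. Outside an event of probability at most $1/B+\mathbb P(\max|X|>1)$:*

*(a) Every real array $\tilde X$ satisfies*

$$d(X,\tilde X)\le B^C\max_{\theta\in\Theta}|SX(\theta)-S\tilde X(\theta)|. \tag{2}$$

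*(b) Given the coefficients $SX(\theta)$, $\theta\in\Theta$, with errors at most $B^{-C}$, an array within distance $1/B$ of $X$ can be computed in $B^C$ arithmetic operations.*

*The scales in $\Theta$ lie in $[a_0,\,CN(\log B)^{1/r}]$. If $\psi^{(t)}$ is a Cauchy wavelet, (a) also holds with all scales in any fixed interval $[a_0,a_1]$, $a_1>a_0$, with $C$ depending on that interval.*

The reverse of (2), with a polynomial constant, follows from the Cauchy–Schwarz inequality. The set $\Theta$ does not depend on $X$ or its law, and $\tilde X$ may be chosen after seeing $X$.

The theorem covers any scalogram with entries in $[0,1/2]$, once independent uniform noise on $[0,1/B]$ is added. It also covers Gaussian noise added to the waveform, provided the subsampled first-layer coefficients have real covariance at least $\sigma^2I$. Their noise is then white noise plus an independent part. Conditionally on that part, the moduli are independent with densities $O(1/\sigma)$. Some nondegeneracy is necessary, as the rank-one example shows.

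The proof, in Appendix B, has four stages.

1. A narrow frequency wavelet placed between two channels approximates an arbitrary complex combination of them.
2. The averaged moduli of these combinations determine the unordered vectors $(Y_k(n,a),Y_{k+1}(n,a))$, each up to a phase. This is a quantitative relative of Rudin's equimeasurability theorem [13].
3. Following these vectors across scales restores their order in time. This resembles shotgun assembly [14].
4. The missing phases solve a linear system, the cross-relation of blind channel identification [15]. We show that this system is polynomially conditioned.

The Cauchy case shows how little the average destroys. The filters have a fixed scale and their moduli are averaged over a recording of arbitrary length. The order of all events nevertheless survives at polynomial precision.

Theorem 2 also supports the use of the transform as a general-purpose front end, as proposed in [1]. On the arrays satisfying (2), every function that is Lipschitz for $d$ is a Lipschitz function of the scattering coefficients. Its Lipschitz constant grows by at most $B^C$.

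The set $\Theta$ is much denser than the dyadic grids used in practice, and we have not optimized $C$. It relies on high quefrencies. For an envelope with $U=1/2$, these lie in $Q/2\le2^\ell\le Q$, the top octave of the network in [1]. For the Morlet wavelet they are of order $Q\sqrt{\log B}$.

### C. Continuous Time

Completeness does not depend on the average being a finite sum. For channels $X_k\in L^1(\mathbb R)$, let $Y_k(\cdot,a)$ have Fourier transform $\widehat X_k(\omega)\widehat\psi^{(t)}(a\omega)$, and set $SX(\theta)=\int|w\cdot Y(t,a)|\,dt$.

**Theorem 3.** *Let $\psi^{(t)}$ be a Cauchy wavelet and let $\psi^{(f)}$ be admissible. Let $X_k,\tilde X_k\in L^1(\mathbb R)$ be nonnegative. Assume that $\int X_k(t)e^{\epsilon|t|}dt<\infty$ for some $\epsilon>0$ and all $k$, and that adjacent channels of $X$ are linearly independent. If $SX=S\tilde X$ for all $(\lambda,\ell,s)$ and all $a$ in some nonempty open interval, then $\tilde X$ is a time shift of $X$.*

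The proof is in Appendix C. The phase ambiguity has now disappeared. The hypotheses hold for the Morlet scalogram of every nonzero, compactly supported, integrable waveform. Indeed, each squared channel is a Gaussian times an entire function of exponential type, and the Gaussians have different widths.

## IV. Comparison with Moment Statistics

Texture models often average powers and cross-channel products of wavelet coefficients [12]. The modulus is preferred in [1] for its robustness to outliers. We show that it also retains far more information at finite precision.

Let $P_1,\dots,P_L$ be monomials of degree at most $q$ in the variables $Y_k,\overline{Y_k}$. Set $\Phi_iX(a)=N^{-1}\sum_nP_i(Y(n,a))$.

**Theorem 4.** *Let $\psi^{(t)}$ be a Morlet or Cauchy wavelet. There is a constant $C$, depending only on this wavelet, such that every $X$ with $\max|X|\le1$ satisfies*

$$\inf_{d(X,\tilde X)>0}\ \max_{i,\ 1\le a\le N^2}\frac{|\Phi_iX(a)-\Phi_i\tilde X(a)|}{d(X,\tilde X)}\le(CN)^q\exp\Big(-\frac{NK}{CL\log N}\Big).$$

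The proof is in Appendix D. For example, take all joint moments of adjacent channels up to a fixed order, at a continuum of scales. Then $L=O(K)$, and the bound decays exponentially in $N/\log N$. Averaged moduli of the same pairs of channels give the polynomial bound (2). Davidson and Dym [10] found a related weakness of smooth activations on specially constructed multisets. Here it occurs at every input.

## V. Conclusion

Two layers of joint time-frequency scattering determine a nondegenerate scalogram up to the evident invariances. For slightly perturbed inputs, the inverse is polynomially stable and efficiently computable. Both the connections across channels and the modulus are needed in the senses of Sections II-B and IV.

These results recover the scalogram, and passing to the waveform is the separate problem of wavelet phase retrieval [6]. It remains open whether polynomial stability can be obtained with the linear number of coefficients that suffices for uniqueness.

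## Appendix A

**Lemma 1.** *Let $\psi^{(f)}$ be a Morlet wavelet and fix $s$. Suppose that $y_n,\tilde y_n\in\mathbb C^K$ satisfy $\sum_n|w\cdot y_n|=\sum_n|w\cdot\tilde y_n|$ on a nonempty open set of $(h,m)$. Then every nonzero $y_n$ has a nonzero multiple among the $\tilde y_{n'}$.*

*Proof.* Set

$$v=e^{-\gamma h^2},\quad\rho=e^{2\gamma h^2m},\quad\zeta=e^{-2\pi ish},\quad\chi=e^{2\pi ishm}.$$

Distinct monomials in these functions are exponentials of polynomials with nonconstant differences, so they are linearly independent. The four functions therefore generate a rational function field $\mathbb F=\mathbb C(v,\rho,\zeta,\chi)$.

With $H_y(u)=\sum_ky_kv^{k^2}u^k$, we have $|w\cdot y|=he^{-\gamma h^2m^2}\sqrt{G_y}$, where

$$G_y=\big(\chi H_y(\rho\zeta)-\kappa H_y(\rho)\big)\big(\chi^{-1}H_{\bar y}(\rho/\zeta)-\kappa H_{\bar y}(\rho)\big)\in\mathbb F .$$

Discard the zero vectors and shrink the open set so that all remaining $G_{y_n},G_{\tilde y_n}$ are positive. Their square roots are then analytic.

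Square roots of elements in distinct classes of $\mathbb F^\times/(\mathbb F^\times)^2$ are linearly independent over $\mathbb F$. The assumed identity thus holds within each class. Since its terms are positive, each $G_y$ with $y=y_n$ shares its class with some $G_{\tilde y}$, $\tilde y=\tilde y_{n'}\ne0$.

As a rational function of $\chi$, the element $G_y$ has two finite nonzero roots,

$$\frac{\kappa H_y(\rho)}{H_y(\rho\zeta)}\qquad\text{and}\qquad\frac{H_{\bar y}(\rho/\zeta)}{\kappa H_{\bar y}(\rho)} .$$

At $\zeta=1$ they equal $\kappa$ and $1/\kappa$, so they are distinct and simple. Multiplication by a square preserves the roots of odd order. The first root is therefore the same for $y$ and $\tilde y$. It follows that $H_{\tilde y}(u)/H_y(u)$ does not depend on $u$. Comparing coefficients shows that $\tilde y$ is a multiple of $y$. ∎

*Proof of Theorem 1.* As $a\to\infty$,

$$A_j(a)A_{j'}(a)\sim\exp\big(-\beta(j^2+j'^2)a^2/N^2+2\beta(j+j')a/N\big).$$

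Distinct unordered pairs $\{j,j'\}$ give distinct orders of growth. These products are analytic, so they are linearly independent on every interval. The same is true of the $A_j$.

We may assume that $\Omega$ is a box. For all but countably many of its scales, $Y(0,a)\neq0$. Lemma 1 then gives $n_0$ such that $\tilde Y(n_0,a)$ is a nonzero multiple of $Y(0,a)$. One value of $n_0$ occurs for uncountably many $a$. By analyticity,

$$\tilde Y_k(n_0,a)Y_l(0,a)=\tilde Y_l(n_0,a)Y_k(0,a)$$

for all $a,k,l$.

Define the linear forms $L_k=\sum_jM_{j,k}t_j$ and $\tilde L_k=\sum_jz_{n_0}^j\tilde M_{j,k}t_j$. Independence of the products gives the polynomial identities $\tilde L_kL_l=\tilde L_lL_k$. By the rank condition, some $L_k$ and $L_l$ are linearly independent. Then $L_k$ divides $\tilde L_k$, so $\tilde L_k=\alpha L_k$. The identities extend this relation to every channel. Hence $S\tilde X=|\alpha|SX$. Since $SX$ does not vanish identically on $\Omega$, we obtain $|\alpha|=1$ and $d(X,\tilde X)=0$.

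The second assertion uses the dimension count of [9], [16]. When $\theta$ is restricted to a compact box, $S$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. Definable sets with empty interior have lower dimension and measure zero. Their dimension is bounded by that of the base plus that of the fibers, and does not increase under projection [17].

Let $D=2NK$, and restrict each of $\theta_1,\dots,\theta_D$ to a compact box in $\Omega$. Consider the tuples $(M,\tilde M,\theta_1,\dots,\theta_D)$ for which $M$ has rank at least two, $d>0$, and all $D$ coefficients agree. By the first assertion, each fiber over $(M,\tilde M)$ has dimension at most $2D$. The whole set has dimension at most $4JK+2D<3D$, so its projection onto $(\theta_1,\dots,\theta_D)$ is null. Countably many products of boxes cover $\Omega^D$. ∎

## Appendix B

The letter $C$ denotes constants depending only on the wavelets and the fixed scales. It may change between occurrences. Vector norms are Euclidean, $\mathbf e_k$ is the standard basis, and $dc$ is the uniform probability measure on the unit sphere of $\mathbb C^2$.

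**Lemma 2.** *Let $\psi^{(f)}$ be admissible and $0<\eta\le1/2$. There is a set of at most $K\eta^{-C}$ filters $w$ with the following property. For every $k<K$ and every unit $c\in\mathbb C^2$, one of these filters and some scalar $|\Gamma|\le\eta^{-C}$ satisfy*

$$|\Gamma w-c_1\mathbf e_k-c_2\mathbf e_{k+1}|\le\eta .$$

*Proof.* It suffices to obtain an error $O(\eta)$, so we may assume $|c_1|,|c_2|\ge\eta$. We first allow continuous parameters.

Suppose that the envelope has compact support. Choose $s$ and $h\in[2U-\frac12,2U-\eta]$ so that $e^{-2\pi ish}$ is within $O(\eta)$ of the phase factor of $c_2/c_1$. Since $h\ge U$, only $w_k$ and $w_{k+1}$ are nonzero when $u=h(m-k)$ lies in $(h-U,U)$. The ratio $w_{k+1}/w_k$ has phase factor $e^{-2\pi ish}$. Its modulus passes from $0$ to $\infty$ over this interval, so it equals $|c_2/c_1|$ for some $u$. Finally, $(U-|u|)+(U-|u-h|)=2U-h\ge\eta$, which gives $|w|\ge\eta^C$.

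For the Morlet wavelet, take $s=1$ and $u=h(m-k-\frac12)$. Then

$$w_{k+1}/w_k=\exp(\zeta+E(\zeta)),\qquad\zeta=2\gamma hu-2\pi ih,$$

where

$$E=\log\big(1-\kappa e^{-2\pi i(u-h/2)}\big)-\log\big(1-\kappa e^{-2\pi i(u+h/2)}\big)$$

is a bounded continuous function of $\zeta$ in the lower half-plane. Let $H^2$ be a large multiple of $\log(1/\eta)$. Choose a logarithm $\zeta_0$ of $c_2/c_1$ with imaginary part $-2\pi H+O(1)$. Brouwer's theorem, applied to $\zeta\mapsto\zeta_0-E(\zeta)$, gives a solution of $\zeta+E(\zeta)=\zeta_0$ within $O(1)$ of $\zeta_0$.

This solution has $h=H+O(1)$ and $|hu|\le C\log(1/\eta)$, hence $|u|\le h/8$. Thus $|w_k|\ge(1-\kappa)he^{-\gamma(5h/8)^2}\ge\eta^C$. The taps outside $\{k,k+1\}$ have norm $O(he^{-\gamma(11h/8)^2})$, which is at most $\eta|w_k|$.

In both cases, $|m-k|\le C$ and $1/2\le h\le\eta^{-C}$. On this region $w$ is $\eta^{-C}$-Lipschitz in $(h,m)$, uniformly in $K$. Rounding to a grid whose mesh is a large power of $\eta$ completes the proof. ∎

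**Lemma 3.** *Let $\delta\le1/2$. Let $V_1,\dots,V_N\in\mathbb C^2$ satisfy $|V_n|\le1/\delta$ and $|\det(V_n,V_{n'})|\ge\delta$ for $n\ne n'$. Let $\tilde V_1,\dots,\tilde V_N\in\mathbb C^2$ be arbitrary. Put $f(c)=\sum_n|c\cdot V_n|$ and $\mathcal E=\int|f-\tilde f|\,dc$. There is an absolute constant $C$ such that, if $\mathcal E\le\delta^C$, then*

$$|\tilde V_{\pi(n)}-\alpha_nV_n|\le\delta^{-C}\mathcal E$$

*for some permutation $\pi$ and unimodular numbers $\alpha_n$.*

*Proof.* The Hopf map identifies the complex line through $V\neq0$ with a point $[V]\in\mathbb S^2$. It satisfies

$$\big|[V]-[V']\big|=\frac{2|\det(V,V')|}{|V||V'|},\qquad|c\cdot V|=|V|\Big(\frac{1+[V]\cdot[\bar c]}2\Big)^{1/2}.$$

Let $\nu=\sum_n|V_n|\delta_{[V_n]}$, and define $\tilde\nu$ similarly, omitting zero vectors. Then $f(c)=\mathcal T\nu([\bar c])$, where $\mathcal T$ has kernel $((1+\xi\cdot\xi')/2)^{1/2}$. By the Funk–Hecke formula, its eigenvalue on spherical harmonics of degree $j$ is

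$$\int_0^1\sqrt u\,\mathrm P_j(2u-1)\,du=\frac{2(-1)^{j+1}}{(2j-1)(2j+1)(2j+3)},$$

where $\mathrm P_j$ is the Legendre polynomial. Thus $\mathcal T^{-1}$ maps $H^5(\mathbb S^2)$ boundedly into $H^2(\mathbb S^2)\subset L^\infty$. For smooth $\varphi$, this gives

$$\int\varphi\,d\nu=\int\mathcal T^{-1}\varphi([\bar c])f(c)\,dc,\qquad\Big|\int\varphi\,d(\nu-\tilde\nu)\Big|\le C\|\varphi\|_{C^5}\mathcal E. \tag{3}$$

The atoms of $\nu$ have masses at least $\delta^2$ and mutual distances at least $2\delta^3$. Apply (3) to a bump supported within $\delta^3/2$ of $[V_n]$. If $\mathcal E\le\delta^C$, this ball contains some $[\tilde V_{\pi(n)}]$. There are $N$ disjoint balls and only $N$ vectors, so $\pi$ is a permutation.

Now take $\varphi_n$ equal to one on this ball and supported within $\delta^3$ of $[V_n]$. Apply (3) to $\varphi_n$ and to the components of $\varphi_n(\xi)(\xi-[V_n])$. This bounds both $\big||\tilde V_{\pi(n)}|-|V_n|\big|$ and $\big|[\tilde V_{\pi(n)}]-[V_n]\big|$ by $\delta^{-C}\mathcal E$. Unit vectors satisfy $\min_{|\alpha|=1}|u'-\alpha u|\le|[u']-[u]|$, and the conclusion follows. ∎

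For a pair of adjacent channels, we write

$$V(n,a)=(Y_k(n,a),Y_{k+1}(n,a)),\qquad b_j=(M_{j,k},M_{j,k+1}).$$

**Lemma 4.** *Let $X$ be as in Theorem 2. Let $I$ be an interval of length at most $B^{C'}$ on which $|A_1|,|A_2|\ge B^{-C'}$. Outside an event of probability at most $1/B+\mathbb P(\max|X|>1)$, we have $\max|X|\le1$ and the following bounds for all channels and adjacent pairs.*

*(i) The numbers $|M_{1,k}|$, $|M_{2,k}|$, and $|\det(b_1,b_2)|$ are at least $B^{-C_1}$.*

*(ii) Every sequence $W(n)=\sum_{j=1}^Jv_jz_n^j$, with $v_j\in\mathbb C^2$, satisfies*

$$\min_{\alpha\in\mathbb C}\max_n|W(n)-\alpha V(n,a_0)|\le B^{C_1}\max_n|\det(W(n),V(n,a_0))| .$$

*(iii) For all $a\in I$ and $n\neq n'$, we have $|\det(V(n,a),V(n',a))|\ge B^{-C''}$.*

*The constant $C''$ may depend on $C'$, but $C_1$ does not.*

*Proof.* We first show that, for nonzero $u\in\mathbb C^J$,

$$\sum_ju_jM_{j,k}\ \text{ has density at most }2B^4/|u|^2\text{ on }\mathbb C. \tag{4}$$

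Write this variable as $\sum_ng_nX[n,k]$. Then $\sum|g_n|^2=|u|^2/N$, and $\sum g_n^2=0$ because $2J<N$. Hence $\operatorname{Re}g$ and $\operatorname{Im}g$ are orthogonal, each with squared norm $|u|^2/(2N)$. By the Cauchy–Binet formula, one of their $2\times2$ minors has modulus at least $|u|^2/(2N^2)$. Conditioning on the other $N-2$ entries proves (4).

Each estimate below can be given a failure probability smaller than any prescribed power of $B^{-1}$ by increasing $C$. We may therefore take a union bound over all of them. Deterministic upper bounds are used only on the event $\max|X|\le1$.

*Part (i).* This follows from (4). For the determinant, first condition on channel $k$.

*Part (ii).* Write $V(n,a_0)=z_n(P(z_n),R(z_n))$, where $P$ and $R$ are independent polynomials, almost surely of degree $J-1$. Set $\langle z\rangle=\max(1,|z|)$. Since $|A_j(a_0)|\ge B^{-C}$ for all $j$, the densities of $P(z)$ and $R(z)$ are at most $B^C\langle z\rangle^{2-2J}$. A change of variables near each root and Fatou's lemma give the Kac–Rice bound

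$$\mathbb E\sum_{P(\zeta)=0}\frac{\langle\zeta\rangle^{2J-6}}{|P'(\zeta)|^2}\le\liminf_{t\to0}\int_{\mathbb C}\langle z\rangle^{2J-6}\,\frac{\mathbb P(|P(z)|<t)}{\pi t^2}\,d^2z\le B^C .$$

A multiple root contributes $+\infty$ on the left, so all roots are almost surely simple.

By (4), we may assume that the leading coefficient of $P$ and all the values $P(z_n)$ have modulus at least $B^{-C}$. In particular, every root has $\langle\zeta\rangle\le B^C$. Markov's inequality for $P'$, and conditioning on $P$ for $R$, now give

$$|P'(\zeta)|,\ |R(\zeta)|\ge B^{-C}\langle\zeta\rangle^{J-1}\quad\text{at every root of }P. \tag{5}$$

Write $W(n)=z_n(\tilde P(z_n),\tilde R(z_n))$. Set $E=\tilde PR-\tilde RP$ and $\epsilon=\max_n|E(z_n)|$. The degree of $E$ is at most $2J-2<N$, so its coefficients are bounded by $\epsilon$. At a root of $P$ we have $\tilde P(\zeta)=E(\zeta)/R(\zeta)$. By (5), $|\tilde P(\zeta)/P'(\zeta)|\le B^C\epsilon$.

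Lagrange interpolation gives, for some $\alpha\in\mathbb C$,

$$\tilde P(z)-\alpha P(z)=\sum_{P(\zeta)=0}\frac{\tilde P(\zeta)}{P'(\zeta)}\,\frac{P(z)}{z-\zeta}.$$

Each coefficient of $P(z)/(z-\zeta)$ is bounded by the sum of the moduli of the coefficients of $P$. To see this, divide starting from the highest degree if $|\zeta|\le1$, and from the lowest otherwise. Thus $|\tilde P-\alpha P|\le B^C\epsilon$ on the unit circle. Evaluating

$$P(\tilde R-\alpha R)=(\tilde P-\alpha P)R-E$$

at $z_n$ gives the same bound for $(\tilde R-\alpha R)(z_n)$.

*Part (iii).* Fix $a$ and $n\ne n'$, and call the determinant $\Delta$. Conditionally on channel $k$, it equals $\sum_ju_jM_{j,k+1}$, where

$$u_j=A_j\big(Y_k(n,a)z_{n'}^j-Y_k(n',a)z_n^j\big).$$

We have $u_2/A_2-z_nu_1/A_1=Y_k(n,a)z_{n'}(z_{n'}-z_n)$, so $|u|\ge B^{-C}|Y_k(n,a)|$. Using (4) twice gives

$$\mathbb P(|\Delta|\le t)\le\mathbb E\min\Big(1,\frac{B^Ct^2}{|Y_k(n,a)|^2}\Big)\le B^Ct^{3/2}\,\mathbb E|Y_k(n,a)|^{-3/2}\le B^Ct^{3/2}.$$

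When $\max|X|\le1$, the function $\Delta$ is $B^C$-Lipschitz in $a$. A union bound over a $t$-net of $I$ then bounds the probability that $\min_I|\Delta|\le t$ by $B^Ct^{1/2}$. We take $t=B^{-C''}$. ∎

*Proof of Theorem 2.*

**Choice of scales.** We use a grid on $I=[a_0,a_1]$ containing both endpoints. Its mesh $\varrho$ is a sufficiently large power of $B^{-1}$. Let $f_{k,a}(c)=\sum_n|c\cdot V(n,a)|$. Let $\mathcal E$ be the maximum of $\int|f_{k,a}-\tilde f_{k,a}|\,dc$ over all adjacent pairs and all grid scales.

Suppose that $\max|X|\le1$. Since $\int\tilde f_{k,a_0}\,dc=\frac23\sum_n|\tilde V(n,a_0)|$ and $|A_j(a_0)|\ge B^{-C}$, we have

$$\|\tilde M\|\le B^{C_2}(1+\mathcal E) \tag{6}$$

in Frobenius norm, with $C_2$ independent of $a_1$.

Let $\Lambda$ be a fixed power of $B$ exceeding $2B^{C_2}$, $B^{C_1}$, $N$, and a large absolute constant. Set $\vartheta=\Lambda^{-5}$. In the general case, take $a_1=N\tau$, where $\tau^r$ is a large multiple of $\log B$. The decay assumption on $\widehat\psi^{(t)}$ then gives

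$$|A_2(a_1)|\le\vartheta|A_1(a_1)|,\qquad\sum_{j\ge3}|A_j(a_1)|\le\vartheta|A_2(a_1)|. \tag{7}$$

In the Cauchy case with a fixed interval, $a_1$ is given and (7) is not used.

In both cases, $|A_1|,|A_2|\ge B^{-C}$ on $I$. We may thus assume the conclusions of Lemma 4. The vectors $V(n,a)$ then satisfy the hypotheses of Lemma 3 with some $\delta=B^{-C}$.

We will first prove that

$$d(X,\tilde X)\le B^{C_3}\mathcal E. \tag{8}$$

By (6), it suffices to do so when $\mathcal E$ is below a sufficiently large fixed power of $B^{-1}$. In particular, $\|\tilde M\|\le\Lambda$.

**Matching across scales.** Fix a pair of channels. At each grid scale, Lemma 3 gives a permutation $\pi_a$ and unimodular numbers $\alpha_{n,a}$ such that

$$|\tilde V(\pi_a(n),a)-\alpha_{n,a}V(n,a)|\le B^C\mathcal E. \tag{9}$$

Together with Lemma 4(iii), this yields the implication

$$|\det(\tilde V(n',a),V(n,a))|\le\delta/2\quad\Longrightarrow\quad n'=\pi_a(n). \tag{10}$$

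Both $V$ and $\tilde V$ are $B^C$-Lipschitz in $a$. For $|a'-a|\le\varrho$, we therefore have

$$|\det(\tilde V(\pi_a(n),a'),V(n,a'))|\le B^C(\mathcal E+\varrho). \tag{11}$$

By (10), neighboring grid scales have the same permutation. We call it $\pi$.

**Restoring the order: general case.** At the scale $a_1$, set $q=A_2/A_1$. By (7),

$$\frac{V(n,a_1)}{A_1z_n}=b_1+qz_nb_2+O(\Lambda\vartheta|q|),$$

$$\frac{\tilde V(\pi(n),a_1)}{A_1z_{\pi(n)}}=\tilde b_1+qz_{\pi(n)}\tilde b_2+O(\Lambda\vartheta|q|),$$

with absolute implied constants. We may assume that the bound in (9) is at most $\vartheta|A_2|$. The two left-hand sides then agree up to a unimodular factor and an error $\vartheta|q|$.

It follows that $\tilde b_1$ is within $O(\Lambda\vartheta)$ of a unimodular multiple of $b_1$. Lemma 4(i) gives $|\det(\tilde b_1,b_2)|\ge1/(2\Lambda)$. Taking the determinant of the two expansions also gives

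$$\det(\tilde b_1,b_1)+qz_{\pi(n)}\det(\tilde b_2,b_1)+qz_n\det(\tilde b_1,b_2)=O(\Lambda^2\vartheta|q|).$$

Since $\pi$ is a permutation, the last two terms on the left average to zero over $n$. The first term is therefore $O(\Lambda^2\vartheta|q|)$, and

$$\frac{z_{\pi(n)}}{z_n}\det(\tilde b_2,b_1)+\det(\tilde b_1,b_2)=O(\Lambda^2\vartheta).$$

This forces $|\det(\tilde b_2,b_1)|\ge1/(4\Lambda)$. The $N$th roots of unity $z_{\pi(n)}/z_n$ thus lie within $O(\Lambda^{-2})$ of one another. They must coincide, so $\pi$ is a shift.

**Restoring the order: Cauchy case.** Here $V(n,a)=a^pF(n+ia)$, where

$$F(z)=\sum_jb_j(j/N)^pe^{2\pi ijz/N}.$$

The function $\Delta_n(z)=\det(\tilde F(\pi(n)+z),F(n+z))$ is holomorphic and bounded by $B^C$ in the upper half-plane. By (11), it is bounded by $B^C(\mathcal E+\varrho)$ on the segment $iI$. The two-constants theorem, in the half-plane slit along $iI$, gives

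$$|\Delta_n(1+ia_0)|\le B^C(\mathcal E+\varrho)^\sigma.$$

The exponent $\sigma>0$ is the harmonic measure of the slit and depends only on $I$. For small enough $\mathcal E$ and $\varrho$, (10) gives $\pi(n+1)=\pi(n)+1$. Again $\pi$ is a shift.

**Restoring the phases.** Write $\pi(n)=n+n_k$ for the pair $(k,k+1)$. Apply Lemma 4(ii) to $W(n)=\tilde V(n+n_k,a_0)$. By (9), $W$ is within $B^C\mathcal E$ of $\alpha_kV(\cdot,a_0)$ for some $\alpha_k$. Comparing norms in (9), and using $|V|\ge\delta^2$, we may take $|\alpha_k|=1$. Passing to Fourier coefficients and dividing by $A_j(a_0)$ gives

$$|z_{n_k}^j\tilde M_{j,l}-\alpha_kM_{j,l}|\le B^C\mathcal E,\qquad l=k,k+1 .$$

Consecutive pairs share a channel. By Lemma 4(i),

$$|\alpha_kz_{n_k}^{-j}-\alpha_{k+1}z_{n_{k+1}}^{-j}|\le B^C\mathcal E,\qquad j=1,2.$$

Taking quotients shows that $n_k=n_{k+1}$, and then $|\alpha_k-\alpha_{k+1}|\le B^C\mathcal E$. Summing over at most $K$ pairs proves (8).

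**Passing to the wavelet filters.** The filters of Lemma 2 only approximate two-channel filters. We show that the resulting error is proportional to $D=d(X,\tilde X)$, so that it can be absorbed. For complex $y\ne0$, $u$, and $v$,

$$\big||y+u+v|-|y+u|-|y+v|+|y|\big|\le8|u||v|/|y|. \tag{12}$$

If $\max(|u|,|v|)\ge|y|/4$, this follows from the bound $2\min(|u|,|v|)$. Otherwise, the Hessian of the modulus has norm at most $2/|y|$ on the relevant parallelogram.

By invariance, we may assume that $\|\tilde M-M\|=D$, so $|\tilde Y-Y|\le B^CD$. Let $\Theta$ combine the grid scales with the filters of Lemma 2. Let $\epsilon$ be the maximum in (2).

Given $c$, put $g=c_1\mathbf e_k+c_2\mathbf e_{k+1}$ and let $g'=\Gamma w$ be its approximation. Apply (12) with $y=g\cdot Y$, $u=g\cdot(\tilde Y-Y)$, and $v=(g'-g)\cdot Y$. Since $g'\cdot\tilde Y$ differs from $y+u+v$ by at most $\eta|\tilde Y-Y|$, summing over $n$ gives

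$$|f_{k,a}(c)-\tilde f_{k,a}(c)|\le N\eta^{-C}\epsilon+B^C\eta D\sum_n\Big(1+\frac1{|c\cdot V(n,a)|}\Big).$$

Now $\int|c\cdot V|^{-1}dc=2/|V|\le2\delta^{-2}$. Hence $\mathcal E\le N\eta^{-C}\epsilon+B^{C_4}\eta D$, where $C_4$ does not depend on $\eta$. Take for $\eta$ a fixed power of $B^{-1}$ below $\frac12B^{-C_3-C_4}$. Then (8) gives $D\le B^C\epsilon+D/2$, which proves (a).

**The algorithm.** We use the general choice of $a_1$. Taking $\eta$, and then the data error, to be large enough powers of $B^{-1}$, we know each $f_{k,a}$ uniformly to any prescribed inverse polynomial accuracy. Each step below has polynomial cost and amplifies errors by at most $B^C$.

1. Evaluate the first formula of (3) by quadrature. The weights do not depend on $X$. Polynomially many nodes suffice, since $\|\mathcal T^{-1}\varphi\|_{C^1}\le C\|\varphi\|_{C^6}$. Scanning bumps of radius $\delta^3/10$ over a fine grid isolates the $N$ atoms. The test functions of Lemma 3 then give the unordered vectors $V(n,a)$, each up to a phase.

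2. Link the atoms at consecutive scales by proximity. This is unambiguous by Lemma 4(iii).

3. At the scale $a_1$, (7) and Lemma 4(i) give
$$\frac{Y_{k+1}(n,a_1)}{Y_k(n,a_1)}=\frac{M_{1,k+1}}{M_{1,k}}+qz_n\frac{\det(b_1,b_2)}{M_{1,k}^2}\big(1+O(\Lambda^{-2})\big).$$
These points form a nearly regular polygon. Sorting them by angle around their centroid recovers the time order up to a shift.

4. Let $\hat V_n$ be the ordered estimates at the scale $a_0$. Compute a least singular vector of $W\mapsto(\det(W(n),\hat V_n))_n$, with $W$ as in Lemma 4(ii). The unknown phases only multiply rows by unimodular numbers. For exact estimates, that lemma shows that the kernel is spanned by a shift of $V(\cdot,a_0)$ and that the other singular values are at least $B^{-C}$. Normalize using $|\hat V_0|$, and divide the Fourier coefficients by $A_j(a_0)$.

5. Align the shifts and phases of consecutive pairs using the coefficients $j=1,2$ of their shared channel.

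This proves (b). ∎

## Appendix C

*Proof of Theorem 3.* Let $I$ be the interval of scales. We have $Y_k(t,a)=a^pF_k(t+ia)$, where

$$F_k(z)=\int_0^\infty\widehat X_k(\omega)\,\omega^pe^{2\pi i\omega z}\,d\omega .$$

Fix an adjacent pair, and put $V=(F_k,F_{k+1})$ and $R=F_{k+1}/F_k$.

We first show that $R$ has no nonzero real period. Let $\rho=\widehat X_{k+1}(0)/\widehat X_k(0)$. The function $\widehat X_{k+1}-\rho\widehat X_k$ is real analytic and not identically zero. It therefore vanishes at $0$ to some finite order $j\ge1$. By Watson's lemma, $R(t+ia)-\rho$ is asymptotic to a nonzero multiple of $a^{-j}$ as $a\to\infty$, uniformly for bounded $t$. A periodic holomorphic function tending to zero would decay exponentially. Thus $R$ is aperiodic, and in particular nonconstant.

Letting $\eta\to0$ in Lemma 2 gives $\int|c\cdot V(t+ia)|\,dt=\int|c\cdot\tilde V(t+ia)|\,dt$ for all $c$ and all $a\in I$. The identity in (3) holds for every finite measure. Consequently, on the strip $\Sigma=\mathbb R+iI$,

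$$\Pi_*(|V|\,d^2z)=\tilde\Pi_*(|\tilde V|\,d^2z),\qquad\Pi(z)=(R(z),\operatorname{Im}z). \tag{13}$$

Here $R$ and $\tilde R$ take values in the Riemann sphere. Equation (13) shows that $\tilde V\not\equiv0$ and that $\tilde R$ is nonconstant.

We claim that, for almost every $z\in\Sigma$, every solution of $\tilde\Pi(\tilde z)=\Pi(z)$ has the form $\tilde z=z+t_0$, where $t_0$ is real and $\tilde R(\cdot+t_0)\equiv R$. Discard the countably many $z$ for which $R(z)$ is a critical value of $\tilde R$. The remaining solutions are given by countably many local inverses $\sigma$ of $\tilde R$. On each component of its domain, the holomorphic function $\sigma(R(z))-z$ is either a real constant or real only on a null set. In the first case, $\tilde R(\cdot+t_0)\equiv R$ by analytic continuation. This proves the claim.

By (13), a solution $\tilde z$ exists for almost every $z$. After shifting $\tilde X$, we may therefore assume that $\tilde R=R$. The claim and aperiodicity now give $\Pi^{-1}(\Pi(z))=\{z\}$ for almost every $z$. Hence (13) yields $|\tilde V|=|V|$ on $\Sigma$.

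It follows that $|\tilde F_l|=|F_l|$ on $\Sigma$ for $l=k,k+1$. The two functions differ by a unimodular constant, and so do the Fourier transforms of $\tilde X_l$ and $X_l$ on $\omega>0$. Letting $\omega\to0$ and using nonnegativity shows that the constant is one. Both channels are real, so $\tilde X_l=X_l$.

Finally, consecutive pairs have the same shift, because their shared channel is integrable and nonzero, and hence not periodic. ∎

## Appendix D

*Proof of Theorem 4.* For $H\in\mathbb C^{J\times K}$, let $g_i(u)$ be the derivative of $\Phi_i$ at $M$ in the direction $H$, evaluated at $a=e^u$. It is real-linear in $H$. The function $\widehat\psi^{(t)}$ is real on the positive axis and has a bounded holomorphic extension to $|\arg\omega|\le1/2$. Thus $g_i$ extends holomorphically to $|\operatorname{Im}u|\le1/2$, where it is bounded by $(CN)^q\|H\|$.

Let $\nu=\lfloor(2JK-2)/(18L\log N)\rfloor$. Require every $g_i$ to vanish to order $\nu$ at every multiple of $1/4$ in $[0,2\log N]$. There are at most $9\log N$ such points, so we have imposed at most $2JK-2$ real linear conditions. We can satisfy them with a unit matrix $H$ that is also orthogonal to $iM$ for the real inner product. The Schwarz lemma, on discs of radius $1/2$, gives

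$$|g_i(u)|\le(CN)^q2^{-\nu},\qquad0\le u\le2\log N .$$

Let $X_t$ have modulation matrix $M+tH$. The orbit of $M$ under shifts and phases is a finite union of disjoint circles, or a point, and $H$ is normal to it at $M$. Therefore $d(X,X_t)\sim|t|$ as $t\to0$. On the other hand,

$$\Phi_iX_t(a)-\Phi_iX(a)=t\,g_i(\log a)+O(t^2),$$

uniformly for $1\le a\le N^2$. Letting $t\to0$ and using $2JK-2\ge NK/2$ gives the result. ∎
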